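# What Extra Landmarks Buy in Randomized Nyström Kernel Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized Nyström regression samples $p$ columns of a kernel matrix, called landmarks, and compresses them into $m<p$ features with a randomized SVD. We ask how much the additional landmarks reduce the error on a given target. For a class of kernel matrices that includes periodic Matérn kernels, we determine the expected in-sample error up to a factor $1+o(1)$, simultaneously for all targets. For these kernels the result applies when $p\gg m\log m$ and $m$ is large but well below the effective dimension. The error is a sum of three explicit terms, due to the sketch, the landmarks and the ridge penalty. On smooth targets it decreases like $1/p$ until it reaches a floor. As a consequence, little more than the square root of the effective dimension is enough features to match kernel ridge regression on such targets, and we find how many landmarks this takes. We also give an example in which the extra landmarks increase the error by a superpolynomial factor.

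*Keywords:* kernel regression, Nyström method, randomized SVD, saturation.

## 1. Introduction

Kernel regression on $n$ data points works with the positive semidefinite matrix $K$ of kernel values. Given a target $z\in\mathbb R^n$ and a penalty $\lambda$, it returns $z_K=K(K+n\lambda I)^{-1}z$, at a cost of $O(n^3)$ operations. The Nyström method [19] replaces $K$ by a matrix built from $m$ random columns. Li et al. [10] sample $p>m$ columns and compress them to $m$ features with the randomized SVD [8]. Following Trokicić and Todorović [15], we call the resulting regression algorithms NF and RNF.

The authors of [15] found RNF more accurate than NF on most of their data sets. Their Theorem 3.7 asserts that a large enough $p$ brings the expected error of RNF within a factor close to one of $\|z-z_K\|^2$. It puts no lower bound on $m$, and cannot hold in that form. For $K=I$ and $p=n$, its hypothesis is met when $n$ is large and $\lambda$ is small. Yet $\|z-z_K\|\to0$ as $\lambda\to0$, while the expected error of RNF is at least $(1-m/n)\|z\|^2$. This leaves a basic question. *With $m$ fixed, how much do more landmarks reduce the error, and for which targets?*

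The standard guarantees for Nyström and sketched regression [2, 11, 13, 18, 20] ask for a number of features at least of the order of the effective dimension $d=\operatorname{tr}K(K+n\lambda I)^{-1}$. Work on two-stage approximations [3, 10, 12] measures the error in matrix norms. Precise formulas are known for a single Gaussian sketch [1, 5], where there are no landmarks.

The nearest analogue of our question is the cost of estimating the components in principal component regression [6, 9, 17]. For eigenvalues of order $j^{-\alpha}$ and $m$ components estimated from $p\gtrsim m^2\log m$ sub-Gaussian samples, Wahl [17, Corollary 3] bounds this cost by $O(m^{2-\alpha}\log m/p)$. For RNF we find that the corresponding cost has order exactly $m^{1-2\alpha}/p$ when $m\log m\ll p\ll n$, and we identify its constant.

More precisely, put $A=K/n$ and define $\tau$ by $\operatorname{tr}A^4(A^4+\tau^4I)^{-1}=m$. Our main result, Theorem 3.9, says that the RNF predictor $z_L$ satisfies
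$$
E\|z-z_L\|^2\sim \tau^4z^T(A^4+\tau^4I)^{-1}z+\frac{n-p}{p(n-1)}\sum_{i=1}^n w_iu_i^2+\lambda^2\|u\|^2,
$$
where $u=A^3(A^4+\tau^4I)^{-1}z$ and $w_i=n\tau^4[A^2(A^4+\tau^4I)^{-1}]_{ii}$. The relative error is bounded uniformly in $z$, with no source condition and no spectral gap. To our knowledge, the order of this error was not previously known.

Section 2 describes the algorithms, and Section 3 proves the formula. Section 4 uses it to compare RNF with kernel ridge regression and with NF. Section 5 states what remains open.

## 2. Regression with compressed landmarks

For a positive semidefinite $L$, let $z_L=L(L+n\lambda I)^{-1}z$. When $\lambda=0$, this means the orthogonal projection of $z$ on the range of $L$.

### 2.1. Nyström features

Let $S\subset\{1,\dots,n\}$ be a uniformly random subset of given size, and let $W=K_{SS}$. The algorithm NF takes $|S|=m$ and $L=K_{:S}W^+K_{S:}$.

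### 2.2. Randomized Nyström features

We allow any fixed number $q\ge0$ of multiplications by $W$.

**Algorithm 1 (RNF).**

1. Sample $S$ with $|S|=p$, and an independent standard Gaussian matrix $\Omega\in\mathbb R^{p\times m}$.
2. Compute an orthonormal basis $Q$ of the range of $W^q\Omega$.
3. Regress $z$ on the features $K_{:S}Q\,((Q^TWQ)^+)^{1/2}$. This gives $z_L$ for $L=K_{:S}Q(Q^TWQ)^+Q^TK_{S:}$.

The case $q=1$ is Algorithm 2 of [15], with $m$ counting all columns of the sketch, including the oversampling.

### 2.3. The features as a Gaussian subspace

Let $\Phi=K^{1/2}$ have rows $\phi_i^T$, and put
$$
A=\frac1n\sum_{i=1}^n\phi_i\phi_i^T,\qquad B=\frac1p\sum_{i\in S}\phi_i\phi_i^T,\qquad \Delta=B-A,\qquad s=2q+2.
$$
Then $M:=L/n=A^{1/2}PA^{1/2}$, where $P$ is the orthogonal projector on the range of $\Phi_S^TW^q\Omega$. Given $S$, the columns of this matrix are independent centered Gaussian vectors with covariance $(pB)^{s-1}$. We may therefore take $P$ to be the projector on the range of $B^{(s-1)/2}\Gamma$, with $\Gamma\in\mathbb R^{n\times m}$ standard Gaussian and independent of $S$.

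Let $\Pi$ be the orthogonal projector on the range of $M$. Given $S$, this range is spanned by $m$ independent Gaussian vectors with covariance
$$
\Sigma=A^{1/2}B^{s-1}A^{1/2}.
$$

## 3. Analysis of the expected error

Let $\sigma_1\ge\dots\ge\sigma_n$ be the eigenvalues of $A$, with orthonormal eigenvectors $v_j$.

**Definition 3.1.** Let $2\le m\le n/4$ and $\sigma_{4m}>0$. The matrix $K$ is *$\beta$-regular at rank $m$* if, for every $i$,
$$
\sigma_{\lceil m/2\rceil}\le\beta\sigma_{4m},\qquad n[A(A+\sigma_mI)^{-1}]_{ii}\le\beta m,\qquad n\!\!\sum_{j:\ \sigma_m/\beta\le\sigma_j\le\beta\sigma_m}\!\! v_j(i)^2\ge \frac m\beta .
$$

Thus the spectrum has no cliff near rank $m$, and the data points have comparable leverage at that scale. Examples are given in Section 4. Define $\tau>0$ and two functions by
$$
\sum_j\frac{\sigma_j^s}{\sigma_j^s+\tau^s}=m,\qquad h(t)=\frac{\tau^s}{t^s+\tau^s},\qquad \eta(t)=\frac{t^{s-1}}{t^s+\tau^s}.
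$$
With $u=\eta(A)z$, $w_i=n[A^2h(A)]_{ii}$ and $\theta=\frac{n-p}{p(n-1)}$, the predicted error is
$$
\mathcal E_\lambda(z)=z^Th(A)z+\theta\sum_iw_iu_i^2+\lambda^2\|u\|^2. \tag{1}
$$
Its accuracy will be governed by
$$
\delta=\Big(\frac{m\Lambda}{p}\Big)^{1/(2\bar q)}+\Big(\frac\Lambda m\Big)^{1/2}+\frac\lambda\tau,\qquad \Lambda=\log\Big(m+\frac{\sigma_1}\tau\Big),\qquad \bar q=\max(q,1).
$$

The proof averages over the sketch first, which leaves $z^T(I+\Sigma/\tau^s)^{-1}z$. Replacing $B$ by $A$ at this point would lose the middle term of (1), which can be the largest of the three. We instead use duality to reduce the problem to a rational function of $B$ alone, and expand that function to first order.

We use two known results. The first combines the reduction to independent sampling in [7] with [16, Lemmas 3.4 and 6.7].

**Theorem 3.2.** [7, 16] *Let $X_1,\dots,X_n$ be symmetric matrices with sum zero and norms at most $R$, and let $V=\frac1n\sum X_i^2$. For a uniformly random $p$-subset $S$ and $|t|\le1/R$,*
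$$
E\operatorname{tr}\exp\Big(t\sum_{i\in S}X_i\Big)\le\operatorname{tr}\exp(pt^2V).
$$

**Theorem 3.3.** [8, Propositions 10.1, 10.3, 10.4] *Let $\Gamma$ be a standard Gaussian matrix with $m\ge4$ columns, and let $t\ge1$.*

*(a) If $\Gamma$ has $2m$ rows, then $\Pr(\|\Gamma^+\|\ge4t/\sqrt m)\le t^{-m-1}$.*

*(b) For a fixed matrix $N$, $\Pr(\|N\Gamma\|>\|N\|_F+\|N\|(\sqrt m+t))\le e^{-t^2/2}$.*

**Conventions.** In the rest of this section $K$ is $\beta$-regular at rank $m$, and implied constants depend only on $\beta$ and $q$. We assume that $\delta$ is below a sufficiently small constant of the same kind. In particular, $m$ is large.

First, $\tau\asymp\sigma_m$. Indeed, the equation defining $\tau$ gives $\sigma_{2m}\le\tau$ and $m/2\le\sum_{j>m/2}\sigma_j/\tau$, while regularity gives $\sum_{j>m/2}\sigma_j\le\beta(\beta+1)m\sigma_m$.

Dividing $K$ and $\lambda$ by $\tau$ changes neither $z_L$ nor (1), so we take $\tau=1$. A component of $z$ in $\ker K$ adds its squared norm both to the error and to (1), so we take $z=A^{1/2}f$. Write $\|x\|_\pm=\|(A+I)^{\pm1/2}x\|$. Regularity and the inequality $t^2h(t)\lesssim t/(t+1)$ give
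$$
\sigma_j\asymp1\quad(m/2<j\le4m),\qquad \|\phi_i\|_-^2\lesssim m,\qquad w_i\asymp m. \tag{2}
$$
Since $\eta(t)^2\lesssim(t+1)^{-2}\lesssim\eta(t)^2+h(t)$ and $\theta m\le1$, we have
$$
\mathcal E_0(z)\asymp\mathcal N(z):=z^Th(A)z+\theta m\|(A+I)^{-1}z\|^2,\qquad \|z\|^2\le(m+\sigma_1)^s\mathcal N(z). \tag{3}
$$
Finally, let $\chi(t)=(1-\mathrm i\,t^{s/2})^{-1}$, so that $|\chi(t)|^2=h(t)$ for $t\ge0$.

The first lemma collects what we need about the landmarks. Its part (a) is the regularized covariance comparison used in [2, 13].

**Lemma 3.4.** *(a) Let $\epsilon=C_1\sqrt{m\Lambda/p}$, with $C_1$ a sufficiently large constant. The event*
$$
\mathcal G=\{\pm\Delta\preceq\epsilon(A+I)\}
$$
*fails with probability at most $(m+\sigma_1)^{-s-3}$. For every $S$ and $x$, $\|\Delta x\|_-\lesssim m\|x\|_+$.*

*(b) For a fixed complex matrix $N$ and vector $x$,*
$$
E\|N\Delta x\|^2=\theta\Big(\sum_i\|N\phi_i\|^2\,|(A^{1/2}x)_i|^2-\|NAx\|^2\Big).
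$$
*In particular, $E\|\Delta x\|_-^2\lesssim\theta m\|A^{1/2}x\|^2$.*

*Proof.* (a) Put $\psi_i=(A+I)^{-1/2}\phi_i$, $J=A(A+I)^{-1}$ and $X_i=\psi_i\psi_i^T-J$. By (2) we can choose $R\asymp m$ with $R\ge\max(1,\|\psi_i\|^2)$ for all $i$. Then $\|X_i\|\le R$, which proves the deterministic bound. Also $V\preceq RJ$, so $\|V\|\le R$ and $\operatorname{tr}V\le R^2$.

Let $Z=\sum_{i\in S}X_i$. Theorem 3.2 and the convexity of the exponential give
$$
E\operatorname{tr}(\cosh(tZ)-I)\le\operatorname{tr}(e^{pt^2V}-I)\le Re^{pt^2R}.
$$
Markov's inequality with $t=\epsilon/(2R)$ now gives $\Pr(\|Z\|>p\epsilon)\le4Re^{-p\epsilon^2/(4R)}$. This is the required bound when $C_1$ is large.

(b) This is the variance formula for the mean of a sample without replacement from the vectors $N\phi_i\phi_i^Tx$, together with $\phi_i^Tx=\sqrt n\,(A^{1/2}x)_i$. $\square$

Note that $\theta m\le\epsilon^2\lesssim\delta^2$. On $\mathcal G$, the matrices $A+I$ and $B+I$ are within a factor two of each other, and
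$$
\|\Delta x\|_-\le\epsilon\|x\|_+,\qquad \pm\Delta\preceq2\epsilon(B+I). \tag{4}
$$
We write $E'X=E[X\mathbf 1_{\mathcal G}]$.

The next lemma is a version of the formula of Dereziński et al. [5]. Their theorem requires $m$ to be below the stable rank, so we include a proof by the standard leave-one-out method; see [4] for related results with decaying spectra. Call a positive semidefinite matrix with decreasing eigenvalues $\gamma_j$ *admissible* if $\gamma_j\asymp1$ for $m/2<j\le4m$ and $\sum_{j>m/2}\gamma_j\lesssim m$. Put $F(t)=t/(1+t)$.

**Lemma 3.5.** *Let $T$ be admissible and let $\Pi_T$ be the orthogonal projector on the range of $T^{1/2}\Gamma$. There is $y\asymp1$ such that*
$$
E(I-\Pi_T)=(1+O(m^{-1/2}))(I+yT)^{-1},\qquad \sum_jF(y\gamma_j)=m(1+O(m^{-1/2})),
$$
*where the first relation stands for two bounds in the semidefinite order.*

*Proof.* By rotation invariance, take $T$ diagonal. Changing the sign of a row $g_j^T$ of $\Gamma$ shows that $E\Pi_T$ is diagonal. Put
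$$
H=\sum_j\gamma_jg_jg_j^T,\qquad H_j=H-\gamma_jg_jg_j^T,\qquad Y_j=g_j^TH_j^{-1}g_j,\qquad \mu=\max_j\|H_j^{-1}\|.
$$
Each $H_j$ contains all of the first $2m$ summands or all of the next $2m$. Hence $E\mu^2\lesssim m^{-2}$ by Theorem 3.3(a). The Sherman–Morrison formula gives
$$
(\Pi_T)_{jj}=F(\gamma_jY_j),\qquad 0\le\operatorname{tr}H_j^{-1}-\operatorname{tr}H^{-1}\le\mu\,(\Pi_T)_{jj}.
$$
Since $\sum_j(\Pi_T)_{jj}^2\le m$, the Efron–Stein inequality gives $\operatorname{Var}\operatorname{tr}H^{-1}\le mE\mu^2$. Also,
$$
E(Y_j-\operatorname{tr}H_j^{-1})^2=2E\operatorname{tr}H_j^{-2}\le2mE\mu^2.
$$
With $y=E\operatorname{tr}H^{-1}\lesssim1$, it follows that $E(Y_j-y)^2\lesssim1/m$.

Let $H_j'$ be the part of $H_j$ with indices above $m/2$. At least $\lceil m/2\rceil$ eigenvalues of $H_j$ are at most $\|H_j'\|$. Given the other rows, $\|H_j'\|Y_j$ therefore dominates a chi-square variable with $\lceil m/2\rceil$ degrees of freedom. Theorem 3.3(b) gives $E\|H_j'\|^2\lesssim m^2$, so $EY_j^{-2}\lesssim1$. In particular $EY_j\gtrsim1$, and hence $y\gtrsim1$.

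Both claims now follow by taking expectations and using the Cauchy–Schwarz inequality in
$$
\Big|\frac{1+\gamma_jy}{1+\gamma_jY_j}-1\Big|\le\frac{|Y_j-y|}{Y_j},\qquad |F(\gamma_jY_j)-F(\gamma_jy)|\le F(\gamma_jy)\frac{|Y_j-y|}{y}.\qquad\square
$$

We apply this with the landmarks held fixed. Parts (b) and (c) below are needed only when $\lambda>0$.

**Lemma 3.6.** *For every $S$ in $\mathcal G$:*

*(a) $E_\Gamma(I-\Pi)=(1+O(\delta))(I+\Sigma)^{-1}$ in the semidefinite order;*

*(b) $E_\Gamma\min_{g\in\operatorname{ran}P}\|x-g\|_+^2\lesssim\|\chi(B)x\|_+^2$ for every $x\in\mathbb R^n$;*

*(c) with probability at least $1-2e^{-m/2}$, we have $\|M^+\|\lesssim1$.*

*Proof.* Let $\hat\sigma_j$ and $\gamma_j$ be the decreasing eigenvalues of $B$ and $\Sigma$. The min–max principle gives $|\hat\sigma_j-\sigma_j|\le\epsilon(\sigma_j+1)$. By (2),
$$
\sum_j\min(1,\hat\sigma_j)\le4\operatorname{tr}B(A+I)^{-1}\lesssim m,\qquad \sum_j\min(1,\sigma_j)\lesssim m. \tag{5}
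$$

(a) The matrix $\Sigma$ has the same eigenvalues as $B^{(s-1)/2}AB^{(s-1)/2}$, which by (4) lies between the matrices $B^s\pm2\epsilon B^{s-1}(B+I)$. Both functions $t^s\pm2\epsilon t^{s-1}(t+1)$ increase on the part of $[0,\infty)$ where they are positive. Hence
$$
|\gamma_j-\hat\sigma_j^s|\le2\epsilon\hat\sigma_j^{s-1}(\hat\sigma_j+1),
$$
and $\Sigma$ is admissible by (2) and (5). Two applications of $|F(a)-F(b)|\le|a-b|/(1+\max(a,b))$ give
$$
|F(\gamma_j)-F(\sigma_j^s)|\lesssim\epsilon\big(\min(1,\hat\sigma_j)+\min(1,\sigma_j)\big).
$$
Thus $\sum F(\gamma_j)=m+O(\epsilon m)$. For $y\asymp1$, the indices $m\le j\le4m$ contribute $\gtrsim m$ to the derivative of $y\mapsto\sum F(y\gamma_j)$. The number $y$ in Lemma 3.5 is therefore $1+O(\delta)$, which proves (a).

(b) The matrix $T=(B+I)B^{s-1}$ is admissible, and $T\succeq B^s$. Apply Lemma 3.5 to the vector $(B+I)^{1/2}x$. The expected squared distance in the norm defined by $B+I$ is then $\lesssim x^T(B+I)h(B)x$. That norm is equivalent to $\|\cdot\|_+$.

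(c) Work in an eigenbasis of $B$ and let $x=B^{(s-1)/2}\Gamma a$. By Theorem 3.3 and (5), with the stated probability and for all $a$,
$$
x^TBx\ge\hat\sigma_{2m}^s\|\Gamma_{1:2m}\,a\|^2\gtrsim m\|a\|^2,\qquad \sum_{j>m}x_j^2\lesssim m\|a\|^2.
$$
Also $\sum_{j\le m}x_j^2\le x^TBx/\hat\sigma_m$. Hence $\|x\|^2\lesssim x^TBx$, and (4) gives $\|x\|^2\lesssim x^TAx$ on the range of $P$. Finally, $M$ and $PAP$ have the same nonzero eigenvalues. $\square$

The next lemma isolates the fluctuation that produces the landmark term in (1).

**Lemma 3.7.** *Let $D=(\chi(B)-\chi(A))f$ and $D_0=-\chi(A)\Delta\eta(A)f$. Then*
$$
E'\|D\|_+^2\lesssim\mathcal N(z),\qquad E'\|D-D_0\|_+^2\lesssim\delta^2\mathcal N(z).
$$

*Proof.* Write $\chi(t)=\sum_la_l(t-\zeta_l)^{-1}$, where the $\zeta_l$ are the $q+1$ roots of $\zeta^{q+1}=-\mathrm i$. They are not real, so $|t-\zeta_l|\asymp t+1$ for $t\ge0$. Put $R_l=(A-\zeta_lI)^{-1}$ and $\hat R_l=(B-\zeta_lI)^{-1}$. On $\mathcal G$, both map $\|\cdot\|_-$ to $\|\cdot\|_+$ with bounded norm. The resolvent identity gives
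$$
D=-\sum_la_l\hat R_l\Delta R_lf,\qquad
D-D_0=\sum_la_l\Big(\hat R_l\Delta R_l\Delta R_lf-R_l\Delta(R_l-\eta(A))f\Big).
$$
By Lemma 3.4(b), $E\|\Delta R_lf\|_-^2\lesssim\theta m\|R_lz\|^2\lesssim\mathcal N(z)$. This proves the first claim.

For the second, use (4) and $|(t-\zeta_l)^{-1}-\eta(t)|\lesssim(t+1)^{-2}$ to obtain
$$
E'\|D-D_0\|_+^2\lesssim\epsilon^2\mathcal N(z)+\theta m\|(A+I)^{-2}z\|^2.
$$
Put $\rho=\theta m$ and $\omega=(t+1)^{-2}$, so that $\omega^{\bar q+1}\le h(t)$. Separating the cases $\omega\le\rho^{1/\bar q}$ and $\omega>\rho^{1/\bar q}$ gives
$$
\rho\omega^2\le\rho^{1/\bar q}(\rho\omega+\omega^{\bar q+1}).
$$
Since $\rho^{1/\bar q}\le\delta^2$, we get $\theta m\|(A+I)^{-2}z\|^2\le\delta^2\mathcal N(z)$. $\square$

The last lemma is the duality step, which connects the two preceding ones.

**Lemma 3.8.** $\;E'\big|\,z^T(I+\Sigma)^{-1}z-\|A^{1/2}\chi(B)f\|^2\big|\lesssim\epsilon\,\mathcal N(z)$.

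*Proof.* Write $\chi(B)f=f_1+\mathrm if_2$, where $f_1=h(B)f$ and $f_2=B^{s/2}f_1$. Put
$$
G=A^{1/2}B^{(s-1)/2},\qquad x=A^{1/2}f_1,\qquad a=B^{1/2}f_2.
$$
Then $\Sigma=GG^T$ and $x+Ga=z$. The least-norm solution $(x',a')$ of $x'+Ga'=z$ has squared norm $z^T(I+\Sigma)^{-1}z$. It is the orthogonal projection of $(x,a)$ on the space of pairs $(y,G^Ty)$. Taking $y=A^{1/2}(f_1+e)$, we get for every $e$
$$
0\le\|x\|^2+\|a\|^2-z^T(I+\Sigma)^{-1}z\le\|A^{1/2}e\|^2+\|B^{(s-1)/2}(\Delta f_1-Ae)\|^2. \tag{6}
$$

Work on $\mathcal G$, and let $U$ be the span of the eigenvectors of $B$ with eigenvalue at least $1$. By (4), $e^TAe\gtrsim\|e\|_+^2$ for $e\in U$. So there is a unique $e\in U$ with $\Delta f_1-Ae\perp U$. It satisfies
$$
\|e\|_+^2\lesssim e^TAe=e^T\Delta f_1\le\|e\|_+\|\Delta f_1\|_-.
$$
On $U^\perp$ we have $B^{s-1}\preceq2(B+I)^{-1}$. Also $\|Ae\|_-\le\|e\|_+$. The right side of (6) is therefore $\lesssim\|\Delta f_1\|_-^2$. Since $f_1=h(A)f+\operatorname{Re}D$, Lemmas 3.4 and 3.7 give
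$$
E'\|\Delta f_1\|_-^2\lesssim\theta m\|h(A)z\|^2+\epsilon^2E'\|D\|_+^2\lesssim\epsilon^2\mathcal N(z).
$$

It remains to note that
$$
\|x\|^2+\|a\|^2=\|A^{1/2}\chi(B)f\|^2+f_2^T\Delta f_2,\qquad |f_2^T\Delta f_2|\le\epsilon\|f_2\|_+^2.
$$
Here $f_2=A^{s/2}h(A)f+\operatorname{Im}D$. The inequality $(t+1)t^{s-1}h(t)\le2$ gives $\|A^{s/2}h(A)f\|_+^2\le2z^Th(A)z$. Hence $E'\|f_2\|_+^2\lesssim\mathcal N(z)$. $\square$

We can now prove the main result.

**Theorem 3.9.** *For every $\beta\ge1$ and integer $q\ge0$ there are $c,C>0$ with the following property. If $K$ is $\beta$-regular at rank $m$, $m\le p\le n$, $\lambda\ge0$ and $\delta\le c$, then for every $z\in\mathbb R^n$ Algorithm 1 satisfies*
$$
(1-C\delta)\,\mathcal E_\lambda(z)\le E\|z-z_L\|^2\le(1+C\delta)\,\mathcal E_\lambda(z).
$$

*Proof.* **The case $\lambda=0$.** Here the error is $\|(I-\Pi)z\|^2\le\|z\|^2$. By (3) and Lemma 3.4(a), the complement of $\mathcal G$ contributes at most $m^{-3}\mathcal N(z)$ to its expectation. Lemmas 3.6(a) and 3.8 give
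$$
E\|(I-\Pi)z\|^2=(1+O(\delta))\,E'\|A^{1/2}\chi(B)f\|^2+O(\delta)\mathcal N(z). \tag{7}
$$

Let $X=\chi(A)z+A^{1/2}D_0$. Its second summand has mean zero. Apply Lemma 3.4(b) with $N=A^{1/2}\chi(A)$ and $x=\eta(A)f$, for which $\|N\phi_i\|^2=w_i$ and $A^{1/2}x=u$. This gives the identity
$$
E\|X\|^2=z^Th(A)z+\theta\sum_iw_iu_i^2-\theta\|\chi(A)Au\|^2.
$$
Since $Au=(I-h(A))z$, the subtracted term is at most $\theta z^Th(A)z$. So $E\|X\|^2=(1+O(\theta))\mathcal E_0(z)$.

For every $S$, Lemma 3.4(a) and $(t+1)\eta(t)^2\lesssim t$ give $\|X\|\lesssim m\|z\|$. Hence $E\|X\|^2-E'\|X\|^2\lesssim\mathcal N(z)/m$. Finally, $A^{1/2}\chi(B)f=X+A^{1/2}(D-D_0)$. Lemma 3.7, the Cauchy–Schwarz inequality, (3) and (7) now give
$$
E\|(I-\Pi)z\|^2=(1+O(\delta))\mathcal E_0(z). \tag{8}
$$

**The case $\lambda>0$.** By orthogonality,
$$
\|z-z_L\|^2=\|(I-\Pi)z\|^2+\lambda^2\|(M+\lambda I)^{-1}\Pi z\|^2. \tag{9}
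$$
Let $\mathcal H\subset\mathcal G$ be the event on which the conclusion of Lemma 3.6(c) also holds. Since $\Lambda\le c^2m$, it fails with probability at most $3(m+\sigma_1)^{-s-3}$. Its complement thus contributes $O(m^{-3})\mathcal N(z)$. On $\mathcal H$, the last term of (9) equals $(1+O(\lambda))\lambda^2\|M^+z\|^2$.

We show that $M^+z$ is close to $u$. Put $x=A^{1/2}u$, and let $e=x-g$, where $g\in\operatorname{ran}P$ minimizes $\|x-g\|_+$. Use Lemma 3.6(b), and then Lemma 3.7 with $(x,Au)$ in place of $(f,z)$:
$$
E'\|e\|_+^2\lesssim\|\chi(A)x\|_+^2+\mathcal N(Au)\lesssim\mathcal N(z).
$$
The last step uses $t(t+1)\eta(t)^2\le2$. Since $z=h(A)z+Mu+A^{1/2}(I-P)e$, we have
$$
M^+z-u=-(I-\Pi)u+M^+\big(h(A)z+A^{1/2}e\big)-M^+A^{1/2}Pe.
$$
On $\mathcal H$, $\|M^+A^{1/2}P\|^2=\|M^+\|\lesssim1$. Applying (8) to $u$, and noting that $\mathcal N(u)\le\mathcal N(z)$, we obtain $E[\mathbf 1_{\mathcal H}\|M^+z-u\|^2]\lesssim\mathcal N(z)$. Consequently,
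$$
\lambda^2E[\mathbf 1_{\mathcal H}\|M^+z\|^2]=\lambda^2\|u\|^2\Pr(\mathcal H)+O\big(\lambda^2\|u\|\mathcal N(z)^{1/2}+\lambda^2\mathcal N(z)\big).
$$
Since $\lambda\le\delta$ and $\lambda\|u\|\mathcal N(z)^{1/2}\lesssim\mathcal E_\lambda(z)$, this equals $\lambda^2\|u\|^2+O(\delta)\mathcal E_\lambda(z)$. Together with (8) and (9), this proves the theorem. $\square$

## 4. Comparison of the algorithms

We now drop the normalization $\tau=1$. Our main example is a translation-invariant kernel on a uniform grid of the $\nu$-dimensional torus. We assume that the eigenvalue of $A$ at frequency $\xi$ satisfies
$$
\sigma(\xi)\asymp(1+|\xi|)^{-\alpha\nu},\qquad\alpha>1, \tag{10}
$$
as it does for periodic Matérn kernels. Then $\sigma_j\asymp j^{-\alpha}$, and every function of $A$ has constant diagonal. So $K$ is regular at every rank $2\le m\le n/4$, with $\beta$ independent of $m$ and $n$. Moreover, $\tau\asymp m^{-\alpha}$ and $\Lambda\asymp\log m$.

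Regularity does not require a grid. It suffices that the leverage scores $\ell_i(t)=n[A(A+tI)^{-1}]_{ii}$ be of order $t^{-1/\alpha}$, uniformly in $i$, for $t$ within a sufficiently large constant factor of $m^{-\alpha}$. Indeed, the eigenvalues outside $[t/\kappa,\kappa t]$ contribute at most $2\ell_i(\kappa t)+2\ell_i(t/\kappa)/\kappa$ to $\ell_i(t)$. For a large constant $\kappa$ this is less than half of $\ell_i(t)$. Averaging over $i$ gives $\sigma_j\asymp m^{-\alpha}$ for $m/2\le j\le4m$, and the three conditions follow.

In the next three statements we assume (10), $m\ge C$ and $Cm\log m\le p\le n$, for a large constant $C$. With $\omega(t)=\tau^2/(t+\tau)^2$, Theorem 3.9 and (3) give, for $\lambda=0$,
$$
E\|z-z_L\|^2\asymp z^T\big(\omega(A)^{q+1}+\theta m\,\omega(A)\big)z. \tag{11}
$$
When $q=0$, the second term never exceeds the first. In this range, further landmarks improve the order of the error only because the sketch is multiplied by $W$.

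**Corollary 4.1.** *For $\lambda=0$ and fixed $r\ge1$,*
$$
\sup_{\|A^{-r}z\|\le1}E\|z-z_L\|^2\asymp m^{-2\alpha\min(r,\,q+1)}+\theta m^{1-2\alpha}.
$$

*Proof.* Use (11) and $\max_j\sigma_j^{2r}\omega(\sigma_j)^k\asymp\tau^{2\min(r,k)}$. This order is attained at $j=1$ or $j=m$. $\square$

Averaging over the first $2m$ eigenvectors shows that no random $m$-dimensional feature space chosen independently of $z$ has worst-case error of smaller order than $m^{-2\alpha r}$. So RNF attains the optimal order exactly when $r\le q+1$ and $\theta\lesssim m^{-1-2\alpha(r-1)}$.

Independent noise of unit variance in the observations adds $m$ to the expected error. Suppose $\|A^{-r}z\|^2\le n$, $1<r\le2$ and $q=1$. Then $m\asymp n^{1/(2\alpha r+1)}$ features and $p\gtrsim m^{1+2\alpha(r-1)}$ landmarks give the usual optimal mean squared error $O(n^{-2\alpha r/(2\alpha r+1)})$. The random-design guarantee for plain sketches in [11] asks for at least $n^{r/(2\alpha r+1)}$ features.

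We next return to the ratio considered in [15]. If $n^{-\alpha}\le\lambda\le1$, the effective dimension satisfies $d\asymp\lambda^{-1/\alpha}$.

**Corollary 4.2.** *Let $q=1$, $n^{-\alpha}\le\lambda\le1$, $z\ne0$ and $\|A^{-2}z\|\lesssim\|z\|$. Suppose that $m\to\infty$, $m/d\to0$ and $p/(m\log m)\to\infty$. Then*
$$
\frac{E\|z-z_L\|^2}{\|z-z_K\|^2}=(1+o(1))(1+\varrho),\qquad \varrho\asymp\Big(\frac d{m^2}\Big)^{2\alpha}+\theta m\Big(\frac dm\Big)^{2\alpha}.
$$
*In particular, for $p\le n/2$ the ratio tends to one if and only if $m\gg\sqrt d$ and $p\gg m(d/m)^{2\alpha}$.*

*Proof.* The assumptions give $\delta\to0$. We have
$$
\|u-A^{-1}z\|\le\tau\|A^{-2}z\|,\qquad \|(A+\lambda I)^{-1}z-A^{-1}z\|\le\lambda\|A^{-2}z\|,\qquad \|A^{-1}z\|\asymp\|z\|.
$$
Hence $\lambda^2\|u\|^2\sim\|z-z_K\|^2\asymp\lambda^2\|z\|^2$. The other two terms of (1) are of order $\tau^4\|z\|^2$ and $\theta m\tau^2\|z\|^2$. $\square$

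Finally we compare RNF with NF at the same number of features. Write $e_{\rm RNF}(z)$ and $e_{\rm NF}(z)$ for their expected errors when $q=1$ and $\lambda=0$. The lower bound for NF in the following proof is a form of the classical saturation of kernel approximation [14].

**Corollary 4.3.** *For every $z$, $e_{\rm RNF}(z)\lesssim e_{\rm NF}(z)$. If $z$ lies in the span of the first $k\le m$ eigenvectors, then*
$$
e_{\rm RNF}(z)\lesssim\Big(\frac mp+\Big(\frac km\Big)^{2\alpha}\Big)e_{\rm NF}(z).
$$

*Proof.* By (11), it suffices to show that $e_{\rm NF}(z)\gtrsim z^T\omega(A)z$. The expected NF projector commutes with translations, so it is enough to check this for each unit Fourier vector $v_\xi$.

Fix the $m$ landmarks. Among vectors whose spectrum lies in the $2m$ shortest frequencies, those vanishing at the landmarks form a space of dimension at least $m$. Taking the trace of its projector shows that it contains a unit vector $g$ with a Fourier coefficient of squared modulus at least $1/2$. Multiply $g$ by a character to move that coefficient to $\xi$.

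Now $g$ still vanishes at the landmarks, and its spectrum lies within $O(m^{1/\nu})$ of $\xi$. Thus $A^{-1}g$ is orthogonal to the sampled columns, and $\|A^{-1}g\|\lesssim1/\min(\sigma(\xi),\tau)$. The squared distance from $v_\xi$ to the span of those columns is at least
$$
\frac{|\langle v_\xi,A^{-1}g\rangle|^2}{\|A^{-1}g\|^2}\gtrsim\frac{\min(\sigma(\xi),\tau)^2}{\sigma(\xi)^2}\asymp\omega(\sigma(\xi)).\qquad\square
$$

This comparison does not extend to all regular matrices.

**Example 4.4.** Add a binary attribute to the data. The $n$ points are now pairs $(b,x)$, with $b=\pm1$ and $x$ on the grid. The kernel is $bb'+K_0(x,x')$, where $K_0$ satisfies (10), and the target is $z(b,x)=b$.

The nonzero eigenvalues of $A$ are those of $K_0/(n/2)$, together with the eigenvalue $1$ belonging to $z$. The matrix is invariant under a transitive group, so it is regular as before. Take $n\asymp m^{3/2}$. Theorem 3.9 gives
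$$
e_{\rm RNF}(z)\gtrsim m^{-4\alpha}\|z\|^2\qquad\text{for all } Cm\log m\le p\le n.
$$

On the other hand, if NF samples both $(1,x)$ and $(-1,x)$ for some $x$, the difference of those columns is $2z$, and its error is zero. The probability that it samples no such pair is $\prod_{i=0}^{m-1}(1-\frac i{n-i})\le e^{-m(m-1)/(2n)}$. Hence $e_{\rm NF}(z)\le e^{-c\sqrt m}\|z\|^2$ for some $c>0$.

## 5. Conclusion

Formula (1) determines the expected error of randomized Nyström regression for every target. Sampling the landmarks acts like an additional ridge penalty, whose square at the $i$th data point is $\theta w_i$. Extra landmarks reduce this penalty at the Monte Carlo rate, down to a floor fixed by $m$ and by the number of multiplications by $W$. The saving is in the number of features, since a prediction still needs $p$ kernel evaluations.

The theorem does not cover a bounded ratio $p/m$. Its constants are also not uniform for exponentially decaying spectra, such as that of a Gaussian kernel of fixed bandwidth. Both cases are relevant to the experiments in [15], and we leave them open.

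## References

[1] D. Akhtiamov, R. Ghane, and B. Hassibi. A precise performance analysis of the randomized singular value decomposition. *arXiv:2510.06490*, 2025.

[2] F. Bach. Sharp analysis of low-rank kernel matrix approximations. In *Conference on Learning Theory*, pages 185–209, 2013.

[3] S. Chenakkod and M. Dereziński. Accelerating power method with fast sketching for stronger low-rank approximation. *arXiv:2605.09755*, 2026.

[4] C. Cheng and A. Montanari. Dimension free ridge regression. *Annals of Statistics*, 52(6), 2024.

[5] M. Dereziński, F. Liang, Z. Liao, and M. W. Mahoney. Precise expressions for random projections: Low-rank approximation and randomized Newton. *arXiv:2006.10653*, 2020.

[6] A. Green and E. Romanov. The high-dimensional asymptotics of principal component regression. *arXiv:2405.11676*, 2024.

[7] D. Gross and V. Nesme. Note on sampling without replacing from a finite collection of matrices. *arXiv:1001.2738*, 2010.

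[8] N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review*, 53(2):217–288, 2011.

[9] L. Hucker and M. Wahl. A note on the prediction error of principal component regression in high dimensions. *arXiv:2212.04959*, 2022.

[10] M. Li, W. Bi, J. T. Kwok, and B.-L. Lu. Large-scale Nyström kernel matrix approximation using randomized SVD. *IEEE Transactions on Neural Networks and Learning Systems*, 26(1):152–164, 2015.

[11] J. Lin and V. Cevher. Kernel conjugate gradient methods with random projections. *arXiv:1811.01760*, 2018.

[12] F. Pourkamali-Anaraki and S. Becker. Improved fixed-rank Nyström approximation via QR decomposition: Practical and theoretical aspects. *arXiv:1708.03218*, 2017.

[13] A. Rudi, R. Camoriano, and L. Rosasco. Less is more: Nyström computational regularization. In *Advances in Neural Information Processing Systems*, 2015.

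[14] R. Schaback and H. Wendland. Inverse and saturation theorems for radial basis function interpolation. *Mathematics of Computation*, 71:669–681, 2002.

[15] A. Trokicić and B. Todorović. On expected error of randomized Nyström kernel regression. *Filomat*, 34(11):3871–3884, 2020.

[16] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4):389–434, 2012.

[17] M. Wahl. A note on the prediction error of principal component regression. *arXiv:1811.02998*, 2018.

[18] C. Wang and Y. Wang. Random projections for spectral algorithms: Optimal rates in Sobolev norms. *arXiv:2610.30948*, 2026.

[19] C. K. I. Williams and M. Seeger. Using the Nyström method to speed up kernel machines. In *Advances in Neural Information Processing Systems*, pages 682–688, 2001.

[20] Y. Yang, M. Pilanci, and M. J. Wainwright. Randomized sketches for kernels: Fast and optimal nonparametric regression. *Annals of Statistics*, 45(3):991–1023, 2017.
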